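\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\bm{\epsilon}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{remm}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{SPICE Attains the Cram\'er--Rao Rate\\ While Interpolating the Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the statistical accuracy of the equal-variance SPICE method for one
record of $N$ uniformly spaced samples of sinusoids in noise. In this setting SPICE
fits the data exactly, noise included, so the error bounds for the Lasso do not
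apply to it. We prove that it nevertheless estimates the frequencies and amplitudes
of separated lines with errors of order $N^{-3/2}$ and $N^{-1/2}$. These are the
orders of the Cram\'er--Rao bound, with no logarithmic loss. The number of lines
can also be read off consistently. The same rates hold for the noiseless program of
super-resolution theory applied to noisy data, and for the Lasso with any
regularization parameter up to the noise level. The proofs rest on a way of
reshaping a bounded trigonometric polynomial near prescribed points without raising
its degree or its bound.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} frequencies of a few sinusoids in white noise can be estimated
from $N$ samples with errors of order $N^{-3/2}$, and their amplitudes with errors
of order $N^{-1/2}$. These are the orders of the Cramér--Rao bound \cite{RB74}.
Nonlinear least squares attains them \cite{Han73,SM05}, and nearly matching
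guarantees are now available for subspace methods \cite{DELZ24,FL26}. Convex
methods are attractive because they need neither a model order nor a starting
point, but most of them need a regularization parameter instead.

SPICE \cite{SBL11} is a convex covariance fitting method with no such parameter.
Rojas, Katselis and Hjalmarsson \cite{RKH13} showed that it is a Lasso-type
estimator (see also \cite{BS14,SZL14}), and proposed to obtain its asymptotic
properties from the theory of the Lasso. This plan meets an obstacle. With equal
noise variances SPICE is a square-root Lasso, but its penalty is smaller, by a
factor of order $\sqrt{\log N}$, than that theory requires \cite{BCW11,BDS17}.
For uniform sampling it even reduces to exact interpolation with minimum $\ell_1$
or total variation norm \cite{YX15}, the program that Cand\`es and
Fernandez-Granda \cite{CF14} proposed for \emph{noiseless} data. Accordingly, Yang
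and Xie \cite{YX15} found that SPICE returns about $N$ components and may split a
true line. Consistency of a gridless variant is known when the number of snapshots
grows \cite{YXZ14}, but we know of no such result for a single record.

The closest guarantees concern tuned estimators. Those in
\cite{TBR15,ADG15,BDS17,LT20} take a penalty large enough to suppress the highest
peak of the noise periodogram, and so lose a factor $\sqrt{\log N}$. The sharpest,
due to Li and Tang \cite{LT20}, gives frequency errors of order
$N^{-3/2}\sqrt{\log N}$. The worst-case analysis of \cite{CF13} gives a bound that
grows like $\sqrt N$ in white noise. Minimum $\ell_1$ interpolation of noisy data
is well understood for independent Gaussian regressors \cite{WDY22}, but that
analysis relies on the randomness of the regressors.

We prove here that SPICE attains the Cramér--Rao rates, provided that each line is
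read off as the total amplitude and the centroid of a cluster of components. For
$r$ lines at least $4.5$ Fourier bins apart, with amplitudes $s_k$, frequencies
$\omega_k$ and noise variance $\sigma$, the gridless method satisfies
\begin{equation*}
E\bigg\{\Big[\frac1r\sum_{k=1}^r\big(|\hat s_k-s_k|
+N|s_k|\,|\hat\omega_k-\omega_k|\big)\Big]^2\bigg\}\le C\,\frac{\sigma}{N},
\end{equation*}
where $C$ is an absolute constant. We also treat finite grids, and show how to find
the clusters from the data. As in \cite{CF13,TBR15,ADG15}, the errors are bounded
through a dual certificate. The new step is to build this certificate from the
optimal dual polynomial \emph{of the noise alone}, by a local modification whose
cost per line is that of a bounded number of noise bins.

Section~\ref{sec:problem} sets up the model and the estimator, and
Section~\ref{sec:analysis} derives the error bounds. Section~\ref{sec:example}
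works out the case of a fixed signal, and Section~\ref{sec:conclusion} lists what
remains open. The certificate is constructed in the appendices.

\emph{Notation:} Bold letters denote vectors and matrices, $^H$ is the conjugate
transpose, and $j^2=-1$. Distances on $\TT=\mathbb{R}/2\pi\mathbb{Z}$ wrap around.
Norms $\|\cdot\|_\rho$ and convolutions of functions on $\TT$ refer to
$dm=d\omega/2\pi$. The conjugate function $\tilde g$ is obtained by multiplying
the $l$-th Fourier coefficient of $g$ by $-j\operatorname{sgn}l$. The Fej\'er
kernel $F_i\ge0$ has coefficients $\max(1-|l|/i,0)$. A complex measure $\mu$ has
variation $|\mu|$ and norm $\|\mu\|=|\mu|(\TT)$. The letters $c$ and $C$ denote
positive absolute constants, which may change from line to line unless they are
numbered. We use freely the inequalities of Bernstein
($\|g'\|_\rho\le n\|g\|_\rho$ for degree $n$) and M.~Riesz
($\|\tilde g\|_\rho\le C(\rho)\|g\|_\rho$ for $1<\rho<\infty$) \cite{Zyg}.

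\section{Problem Formulation and SPICE Method}\label{sec:problem}

Let $b:=\lfloor N/2\rfloor$, $\mathcal T:=\{b-N+1,\dots,b\}$ and
$\bm a(\omega):=[e^{j\omega t}]_{t\in\mathcal T}$. We observe
\begin{equation}\label{eq:model}
\bm y=\sum_{k=1}^r\bm a(\omega_k)s_k+\eps ,
\end{equation}
where $r\ge1$, the amplitudes $s_k\neq0$ and the set
$\Omega:=\{\omega_1,\dots,\omega_r\}$ are deterministic and unknown. The estimator
uses a set $\GG$ of candidate frequencies, which need not contain $\Omega$. We
assume the following throughout.
\begin{itemize}
\item[(A1)] $N\ge300$, and $|\omega_k-\omega_l|\ge9\pi/N$ for $k\ne l$.
\item[(A2)] $E\|\eps\|_2^2=N\sigma$, and for each $\phi$ the vector
$\eps^\phi:=[e^{j\phi t}\epsilon_t]_{t\in\mathcal T}$ has the same law as $\eps$.
\item[(A3)] Either $\GG=\{2\pi l/K:0\le l<K\}$ with $K\ge C_0N$, where $C_0$ is
fixed in Appendix~\ref{app:kernel}, or $\GG=\TT$. In the latter (gridless) case we
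put $K=\infty$.
\end{itemize}
Assumption (A2) holds for independent, circularly symmetric noise samples with
finite variances whose mean is $\sigma$. This includes the Gaussian model of
\cite{SBL11,RKH13}.

The equal-variance SPICE estimate is a minimizer of
\begin{equation}\label{eq:spice}
f(\bm R):=\|\bm R^{-1/2}(\bm y\bm y^H-\bm R)\|_F^2
=\|\bm y\|_2^2\,\bm y^H\bm R^{-1}\bm y+\tr\bm R-2\|\bm y\|_2^2
\end{equation}
over finite sums
$\bm R=\sum_{\omega\in\GG}p_\omega\bm a(\omega)\bm a^H(\omega)+\hat\sigma\bm I$
with $p_\omega,\hat\sigma\ge0$. For singular $\bm R$, we use the last expression
with the pseudoinverse if $\bm y$ is in the range of $\bm R$, and put $f=\infty$
otherwise. The matrix $\bm I$ is the average of $\bm a\bm a^H$ over any uniform
grid with at least $N$ points. We therefore absorb $\hat\sigma$ into the powers
$p_\omega$, which leaves $\bm R$ unchanged, and take $\hat\sigma=0$. The associated
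complex amplitudes \cite{SZL14} form the measure
\begin{equation}\label{eq:muhat}
\hat\mu:=\sum_{\omega}p_\omega\,\bm a^H(\omega)\bm R^{-1}\bm y\;\delta_\omega .
\end{equation}

Call a measure $\mu$ on $\GG$ an \emph{interpolant} of $\bm x\in\mathbb{C}^N$ if
$\int\bm a\,d\mu=\bm x$. Let $V(\bm x)$ be the least norm of an interpolant, and
call the interpolants that attain it \emph{minimal}. Then $V$ is a norm. We recall
the argument of \cite{RKH13,YX15} in the form that we need. Clearly $\hat\mu$
interpolates $\bm y$, and the Cauchy--Schwarz inequality gives
$\|\hat\mu\|^2\le(\sum p_\omega)\,\bm y^H\bm R^{-1}\bm y$. Since
$\tr\bm R=N\sum p_\omega$,
\begin{equation*}
f(\bm R)+2\|\bm y\|_2^2\ge2\sqrt N\|\bm y\|_2\|\hat\mu\|
\ge2\sqrt N\|\bm y\|_2V(\bm y).
\end{equation*}
The right side is attained by $p_\omega=\|\bm y\|_2|\mu(\{\omega\})|/\sqrt N$,
where $\mu$ is a finitely supported minimal interpolant. Equality thus holds
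throughout at every minimizer, so
\begin{equation}\label{eq:bp}
\|\hat\mu\|=V(\bm y),\qquad
p_\omega=\frac{\|\bm y\|_2}{\sqrt N}\,|\hat\mu(\{\omega\})| .
\end{equation}

A \emph{window} for the $k$-th line is an arc $J_k$ such that
\begin{equation*}
[\omega_k-1/N,\ \omega_k+1/N]\subseteq J_k\subseteq[\omega_k-5/N,\ \omega_k+5/N].
\end{equation*}
Windows may depend on the data; they are constructed in Section~\ref{sub:order}.
The estimates of the line parameters are
\begin{equation}\label{eq:readout}
\hat s_k:=\hat\mu(J_k),\qquad M_k:=|\hat\mu|(J_k),\qquad
\hat\omega_k:=\frac1{M_k}\int_{J_k}\omega\,d|\hat\mu| ,
\end{equation}
with $\hat\omega_k$ the center of $J_k$ if $M_k=0$. By \eqref{eq:bp},
$\hat\omega_k$ is the centroid of the SPICE powers in $J_k$. Put
\begin{equation*}
\Delta(\omega):=N\dist(\omega,\Omega),\qquad
w:=\frac{\min(1,\Delta^2)}{1+\Delta^2}.
\end{equation*}
We will bound the total error
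\begin{equation}\label{eq:err}
\Err:=\sum_{k=1}^r\Big(|\hat s_k-s_k|+\big|M_k-|s_k|\big|
+N|s_k|\,|\hat\omega_k-\omega_k|\Big)+\int w\,d|\hat\mu| .
\end{equation}
The last term measures the spread of the clusters and the spurious mass around them.

\begin{remm}
The SPICE iterations of \cite{SBL11} normalize the sum of the powers. This has no
effect on \eqref{eq:muhat} or \eqref{eq:readout}, which are invariant under a common
rescaling of the $p_\omega$. Our results concern the minimizers of
\eqref{eq:spice}, however they are computed, and do not require uniqueness.
\end{remm}

\section{Analysis of SPICE}\label{sec:analysis}

We first introduce an operator on dual polynomials. Applied once, it shows that
SPICE spreads the noise evenly over the frequencies. Integrated over time, it
produces the certificate that controls the lines.

\subsection{An operator that preserves the degree}\label{sub:operator}

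Let $\cP$ be the space of polynomials
$q(\omega)=\sum_{t\in\mathcal T}u_te^{j\omega t}$, and let $\cB$ consist of those
with $|q|\le1$ on $\GG$. For $\bm x\in\mathbb{C}^N$, put
$X(\omega):=\bm a^H(\omega)\bm x$. For every interpolant $\mu$ of $\bm x$,
\begin{equation*}
\langle q,\bm x\rangle:=\sum_tu_tx_t=\int qX\,dm=\int q\,d\mu .
\end{equation*}
By duality, $V(\bm x)=\max_{q\in\cB}\Real\langle q,\bm x\rangle$. If $q$ is a
maximizer and $\mu$ is a minimal interpolant, then
\begin{equation}\label{eq:slack}
|q|=1\quad|\mu|\text{-almost everywhere},\qquad d\mu=\bar q\,d|\mu| .
\end{equation}

The effect of the grid is measured by $\alpha:=\pi N/K$, which is zero in the
gridless case. Appendix~\ref{app:kernel} shows that, for $q\in\cB$,
$\omega\in\GG$ and real $\nu$,
\begin{equation}\label{eq:grid1}
\|q\|_\infty\le1+\alpha^2\le2,\qquad|q(\omega+\nu)|\le1+\alpha b|\nu| .
\end{equation}
If in addition $|q(\omega)|=1$, then
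\begin{equation}\label{eq:grid2}
|\Real\,q'(\omega)\bar q(\omega)|\le\alpha b,\qquad
\Real\,q(\omega+\nu)\bar q(\omega)\ge1-\alpha b|\nu|-b^2\nu^2 .
\end{equation}

We would like to reduce $|q|$ in a chosen region. Multiplying $q$ by a cutoff
function would raise its degree, so we combine the damping with a drift that cancels
the unwanted terms. Let $0<\theta\le1/8$ be such that
$d:=\lfloor\theta^2b/2\rfloor\ge1$, and let
\begin{equation*}
W(\omega):=\frac1b\Big(\sum_{0\le i<d}e^{ji\omega}\Big)
\Big(\sum_{-b<l\le b-d}e^{jl\omega}\Big).
\end{equation*}
For $|t|\le b$ the $t$-th coefficient of $W$ is $\min(b-|t|,d)/b$. By the
Cauchy--Schwarz inequality, $\|W\|_1\le\sqrt{2d/b}\le\theta$. For a nonnegative
trigonometric polynomial $\Gamma$ of degree less than $d$, define
\begin{equation}\label{eq:L}
\cL_\Gamma q:=\Gamma\,(W*q-q)+\frac1b\,\tilde\Gamma\,q' .
\end{equation}
This operator maps $\cP$ into $\cP$. To see this, take $q=e^{j\omega t}$ with
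$t\in\mathcal T$. If $|t|<b-d$, then $\cL_\Gamma q$ has degree at most $b-2$.
Otherwise
\begin{equation*}
\cL_\Gamma q=-\frac{|t|}{b}\,\big(\Gamma-j\operatorname{sgn}(t)\,\tilde\Gamma\big)\,
e^{j\omega t}.
\end{equation*}
The factor in parentheses contains only exponents that are zero or have the sign
opposite to $t$, so it moves the exponent $t$ toward zero, by less than $d$.

We will take $\Gamma=\Lambda*g$ with $g\ge0$. In the gridless case $\Lambda=F_d$.
In general, Appendix~\ref{app:kernel} provides a kernel $\Lambda\ge F_d$, of degree
less than $d$, such that
\begin{equation}\label{eq:kernel}
\alpha|\tilde\Lambda|\le\frac\Lambda4,\qquad
\|\Lambda\|_1\le CN^\beta,\qquad
\|\tilde\Lambda'\|_1\le Cd,\qquad
\Lambda(\nu)+|\tilde\Lambda(\nu)|\le\frac{CN^{1+\beta}}{1+N|\nu|}.
\end{equation}
Here $\beta:=C_1\alpha\le1/2$, and the constants do not depend on $\theta$. Notice
that $N^\beta=1$ without a grid, and $N^\beta\le C$ whenever $K\ge N\log N$.

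\subsection{Distribution of the fitted noise}

Divide $\TT$ into half-open cells $I_1,\dots,I_N$ of length $2\pi/N$. Let $\mu$ be
a minimal interpolant of an arbitrary vector $\bm x$, and let $q$ be as in
\eqref{eq:slack}. Take $\theta=1/8$ and $\Gamma=\Lambda*g$, where $g$ has a
constant value $g_i\ge0$ on each $I_i$. At the points of $\GG$ where $|q|=1$,
\eqref{eq:grid1}, \eqref{eq:grid2} and \eqref{eq:kernel} give
\begin{equation*}
-\Real(\bar q\,\cL_\Gamma q)\ge(1-2\theta)\Gamma-\alpha|\tilde\Gamma|\ge\Gamma/2 .
\end{equation*}
Also $\Gamma\ge cg$, because $F_d(\nu)\ge cN$ for $|\nu|\le2\pi/N$. Since
$\cL_\Gamma q\in\cP$, its integral against $\mu$ depends only on $\bm x$. Hence
\begin{equation*}
c\sum_ig_i\,|\mu|(I_i)\le-\Real\langle\cL_\Gamma q,\bm x\rangle
\le3\int(\Gamma+|\tilde\Gamma|)\,|X|\,dm .
\end{equation*}
By the inequalities of H\"older, Riesz and Young, the right side is at most
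$C(\rho)N^\beta\|g\|_{\rho'}\|X\|_\rho$, where $1/\rho+1/\rho'=1$. We may now
maximize over $\|g\|_{\rho'}\le1$. We may also let $g$ be the indicator of one cell
and use the last bound in \eqref{eq:kernel}. These two choices prove that a minimal
interpolant is, at the scale of one cell, essentially no more concentrated than the
Fourier transform of the data:

\begin{thm}\label{thm:flat}
For every $\bm x\in\mathbb{C}^N$, every minimal interpolant $\mu$ of $\bm x$ and
$1<\rho<\infty$,
\begin{equation}\label{eq:flat}
\Big(\frac1N\sum_{i=1}^N|\mu|(I_i)^\rho\Big)^{1/\rho}
\le C(\rho)\,N^\beta\,\frac{\|X\|_\rho}{N}.
\end{equation}
Moreover, for every $i$,
\begin{equation}\label{eq:point}
|\mu|(I_i)\le CN^\beta\int\frac{|X(\omega)|}{1+N\dist(\omega,I_i)}\,dm(\omega).
\end{equation}
\end{thm}

\subsection{Frequencies and amplitudes}\label{sub:rate}

Let $z_k:=\bar s_k/|s_k|$. For a set $\Omega_+\supseteq\Omega$ of $r_+$ points, not
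necessarily separated, write
\begin{equation*}
\Delta_+(\omega):=N\dist(\omega,\Omega_+),\qquad
w_+:=\frac{\min(1,\Delta^2)}{1+\Delta_+^2}.
\end{equation*}
The next lemma turns any element of $\cB$ into a certificate for the signal. It is
proved in Appendix~\ref{app:surgery}.

\begin{lem}\label{lem:surgery}
There are numbers $\kappa_1,\dots,\kappa_N\ge0$, with
$\sum_i\kappa_i\le Cr_+N^{2\beta}$, for which the following holds. For every
$q\in\cB$ there is a $Q\in\cP$ such that
\begin{itemize}
\item[(a)] $Q(\omega_k)=z_k$ and $Q'(\omega_k)=0$ for all $k$, and
$|Q|\le1-c_1w_+$ on $\GG$;
\item[(b)] $1-\Real(Q\bar q)\le\kappa_i$ at the points of $I_i\cap\GG$ where
$|q|=1$;
\item[(c)] $|Q-q|^2\le\kappa_i$ on $I_i$.
\end{itemize}
\end{lem}

Let $\mathcal C_+$ be the compact set of polynomials in $\cP$ satisfying (a), and
define the continuous nonnegative function
\begin{equation*}
U_+(\eps):=V(\eps)-\max_{Q\in\mathcal C_+}\Real\langle Q,\eps\rangle .
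\end{equation*}
We write $\mathcal C$ and $U$ when $\Omega_+=\Omega$. Let $\mu_0$ be a minimal
interpolant of the noise $\eps$, and apply the lemma to a corresponding dual
maximizer $q$. By \eqref{eq:slack},
\begin{equation}\label{eq:U}
U_+(\eps)\le\int\big(1-\Real(Q\bar q)\big)\,d|\mu_0|
\le\sum_i\kappa_i\,|\mu_0|(I_i).
\end{equation}

For $\phi\in\GG$, the translate of $\mu_0$ by $\phi$ is a minimal interpolant of
$\eps^\phi$. As the $\kappa_i$ do not depend on $q$,
\begin{equation*}
U(\eps^\phi)\le\sum_i\kappa_i\,|\mu_0|(I_i-\phi).
\end{equation*}
Keep $\eps$ fixed and let $\phi$ be uniformly distributed on $\GG$. The arc
$I_i-\phi$ meets at most two cells, and it meets any given cell with probability at
most $C/N$. By \eqref{eq:flat} with $\rho=2$, the root mean square of
$|\mu_0|(I_i-\phi)$ is at most $CN^\beta\|\eps\|_2/N$. By Minkowski's inequality,
that of $U(\eps^\phi)$ is at most $CrN^{3\beta}\|\eps\|_2/N$. Taking expectations
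over $\eps$ and using (A2), we obtain
\begin{equation}\label{eq:EU}
E\{U(\eps)^2\}\le Cr^2N^{6\beta}\,\sigma/N .
\end{equation}

It remains to bound $\Err$ in terms of $U$. Define the grid mismatch
\begin{equation*}
\eta:=0\ \text{ if }\Omega\subseteq\GG,\qquad
\eta:=\alpha^2\|\bm s\|_1\ \text{ otherwise}.
\end{equation*}
By duality and \eqref{eq:grid1}, $V(\bm y)\le\|\bm s\|_1+\eta+V(\eps)$. Now let $Q$
attain the maximum in the definition of $U_+$. Then
$\langle Q,\bm y\rangle=\|\bm s\|_1+\langle Q,\eps\rangle$. Writing
$d\hat\mu=\zeta\,d|\hat\mu|$ with $|\zeta|=1$, we get from \eqref{eq:bp} that
\begin{equation}\label{eq:bregman}
c_1\int w_+\,d|\hat\mu|\le\int\big(1-\Real(Q\zeta)\big)\,d|\hat\mu|
=V(\bm y)-\Real\langle Q,\bm y\rangle\le U_+(\eps)+\eta .
\end{equation}
For the rest of this subsection take $\Omega_+=\Omega$, and put $B:=U(\eps)+\eta$.

Appendix~\ref{app:surgery} also shows that, given $\xi_k,\xi_k'$ of modulus at most
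one, there is an $H\in\cP$ with
\begin{equation}\label{eq:hermite}
H(\omega_k)=\xi_k,\qquad H'(\omega_k)=N\xi_k',\qquad
|H|\le\frac C{1+\Delta^2},\qquad\|H''\|_\infty\le CN^2 .
\end{equation}
Thus $|H-\xi_k-N\xi_k'(\omega-\omega_k)|\le Cw$ on $J_k$, and $|H|\le Cw$ outside
the windows. Furthermore,
$\int H\,d\hat\mu=\sum_k\xi_ks_k+\langle H,\eps\rangle$ and
$|\langle H,\eps\rangle|\le CD$, where
\begin{equation*}
D:=\int\frac{|\cE|}{1+\Delta^2}\,dm,\qquad\cE(\omega):=\bm a^H(\omega)\eps .
\end{equation*}
Choosing unimodular $\xi_k$ and $\xi_k'$ that align the phases of the terms, we find
\begin{equation}\label{eq:complex}
\sum_k|\hat s_k-s_k|+N\sum_k\Big|\int_{J_k}(\omega-\omega_k)\,d\hat\mu\Big|
\le C(B+D).
\end{equation}

To pass from $\hat\mu$ to $|\hat\mu|$, note that $\|Q''\|_\infty\le2b^2$, so
$|Q-z_k|\le\Delta^2\le Cw$ on $J_k$. On that arc,
\begin{equation*}
\tfrac12|1-z_k\zeta|^2=1-\Real(z_k\zeta)\le1-\Real(Q\zeta)+Cw .
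\end{equation*}
Since $2\Delta|1-z_k\zeta|\le\Delta^2+|1-z_k\zeta|^2$, \eqref{eq:bregman} yields
\begin{equation*}
\sum_k\int_{J_k}\big(1-\Real(z_k\zeta)+\Delta\,|1-z_k\zeta|\big)\,d|\hat\mu|\le CB .
\end{equation*}
Together with \eqref{eq:complex}, this bounds both $\sum_k|M_k-|s_k||$ and
$N\sum_kM_k|\hat\omega_k-\omega_k|$ by $C(B+D)$. Because
$N|\hat\omega_k-\omega_k|\le5$, the first bound allows us to replace $M_k$ by
$|s_k|$ in the second. Therefore
\begin{equation}\label{eq:det}
\Err\le C\big(U(\eps)+D+\eta\big).
\end{equation}
Finally, (A2) gives $E|\cE(\omega)|^2=N\sigma$ for every $\omega$, and
$\int(1+\Delta^2)^{-1}dm\le r/N$. Hence $E\{D^2\}\le r^2\sigma/N$. With
\eqref{eq:EU}, this proves our main result:

\begin{thm}\label{thm:rate}
Under (A1)--(A3) there is a random variable $\Xi$ with
\begin{equation*}
E\{\Xi^2\}\le CN^{6\beta}\,\frac\sigma N,\qquad\beta=C_1\frac{\pi N}K,
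\end{equation*}
such that $\Err\le r\,\Xi+C\eta$ for every SPICE estimate and every choice of
windows. In particular, if $\GG=\TT$, or if $K\ge N\log N$ and
$\Omega\subseteq\GG$, then the error per line, $\Err/r$, has root mean square at
most $C\sqrt{\sigma/N}$.
\end{thm}

\subsection{Number of lines}\label{sub:order}

We now construct the windows from the data. For a threshold $\gamma$, let
\begin{equation*}
\mathcal S:=\{\omega\in\TT:\ |\hat\mu|([\omega-1/N,\ \omega+1/N])>\gamma\}.
\end{equation*}
Select a maximal subset of $\mathcal S$ whose points are more than $4/N$ apart, and
return the arcs of radius $3/N$ around the selected points.

Suppose that the noise samples are independent and circular Gaussian, with variances
at most $\bar\sigma>0$. For $\bm x=\eps$, the integral in \eqref{eq:point} has mean
at most $C\sqrt{\bar\sigma/N}\log N$. By the Cauchy--Schwarz inequality, it is a
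Lipschitz function of the standardized noise with constant $C\sqrt{\bar\sigma/N}$.
Gaussian concentration and a union bound show that, with probability at least
$1-N^{-3}$, all $N$ of these integrals are at most $C\sqrt{\bar\sigma/N}\log N$. On
this event, \eqref{eq:point} and \eqref{eq:U} give, for every $\Omega_+$,
\begin{equation*}
U_+(\eps)+D\le Cr_+N^{3\beta}\sqrt{\bar\sigma/N}\,\log N .
\end{equation*}
Put
\begin{equation*}
\gamma_0:=C_2\big(rN^{3\beta}\sqrt{\bar\sigma/N}\,\log N+\eta\big),
\end{equation*}
with $C_2$ large, and let $\gamma_0\le\gamma\le\min_k|s_k|/2$.

By \eqref{eq:det} for the windows of radius $1/N$, we have
$M_k>|s_k|-\gamma_0\ge\gamma$. Thus $\Omega\subseteq\mathcal S$. If
$\Delta(\omega)>2$, take $\Omega_+=\Omega\cup\{\omega\}$. Then $w_+\ge1/2$ within
distance $1/N$ of $\omega$, and \eqref{eq:bregman} shows that
$\omega\notin\mathcal S$. Every selected point therefore lies within $2/N$ of a
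line. There is at most one such point per line because of their spacing, and at
least one by maximality. This establishes the following:

\begin{thm}\label{thm:order}
Assume (A1), (A3) and independent circular Gaussian noise with variances at most
$\bar\sigma$. With probability at least $1-N^{-3}$, for every SPICE estimate and
every $\gamma$ with $\gamma_0\le\gamma\le\min_k|s_k|/2$, the procedure returns
exactly $r$ arcs, and they are windows for the $r$ lines.
\end{thm}

\subsection{Positive regularization}

The argument extends to the Lasso on $\GG$. For $\lambda>0$, write
$\bm e=\bm x-\int\bm a\,d\mu$ for the residual of $\mu$. Convex duality gives
\begin{equation*}
V_\lambda(\bm x):=\min_\mu\Big\{\|\mu\|+\frac{\|\bm e\|_2^2}{2\lambda}\Big\}
=\max_{q\in\cB}\Big\{\Real\langle q,\bm x\rangle-\frac\lambda2\|q\|_2^2\Big\}.
\end{equation*}
For any $\mu$ and any $q\in\cB$ with coefficient vector $\bm u$, the two objectives
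differ by
\begin{equation}\label{eq:gap}
\Big(\|\mu\|-\Real\int q\,d\mu\Big)
+\frac{\|\bm e-\lambda\bar{\bm u}\|_2^2}{2\lambda}.
\end{equation}
An optimal pair therefore satisfies \eqref{eq:slack} and
$\bm e=\lambda\bar{\bm u}$. In particular $|\bm a^H(\omega)\bm e|\le2\lambda$ for
all $\omega$, and $\|\bm e\|_2\le2\lambda$.

Replace $U$ by
\begin{equation*}
U_\lambda(\eps):=V_\lambda(\eps)-\max_{Q\in\mathcal C}
\Big\{\Real\langle Q,\eps\rangle-\frac\lambda2\|Q\|_2^2\Big\},
\end{equation*}
and let $(\mu_0,q)$ be an optimal pair for $\eps$. By \eqref{eq:gap} and parts (b)
and (c) of Lemma~\ref{lem:surgery},
\begin{equation*}
U_\lambda(\eps)\le\sum_i\kappa_i\Big(|\mu_0|(I_i)+\frac\lambda{2N}\Big).
\end{equation*}
The measure $\mu_0$ is a minimal interpolant of a vector of norm at most
$\|\eps\|_2+2\lambda$, and its translates are optimal for the vectors $\eps^\phi$.
So \eqref{eq:EU} holds for $U_\lambda$, with $\sigma/N+\lambda^2/N^2$ in place of
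$\sigma/N$.

Now let $\hat\mu$ be optimal for $\bm y$. We have
$V_\lambda(\bm y)\le\|\bm s\|_1+\eta+V_\lambda(\eps)$. By \eqref{eq:gap}, the two
integrals in \eqref{eq:bregman} obey the same bound with $U_\lambda$ in place of
$U_+$. The only other change is that the residual adds a term of modulus at most
$2\lambda\|H\|_1\le Cr\lambda/N$ to $\int H\,d\hat\mu$. We arrive at:

\begin{thm}\label{thm:lasso}
Assume (A1)--(A3) and fix any $\lambda>0$. There is a random variable $\Xi$ with
\begin{equation*}
E\{\Xi^2\}\le CN^{6\beta}\Big(\frac\sigma N+\frac{\lambda^2}{N^2}\Big)
\end{equation*}
such that $\Err\le r\,\Xi+C\eta$ for every choice of windows and every measure
$\hat\mu$ on $\GG$ that minimizes
$\frac12\|\bm y-\int\bm a\,d\mu\|_2^2+\lambda\|\mu\|$.
\end{thm}

Some comments on these theorems follow.

\begin{remm}
For one line in white Gaussian noise, unbiased estimators of $s_1$ and $\omega_1$
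have variances at least $\sigma/N$ and $6\sigma/(|s_1|^2N(N^2-1))$, respectively
\cite{RB74}. Theorem~\ref{thm:rate} matches this dependence on $N$, $\sigma$ and
$|s_1|$. We have not optimized the constants, and we do not claim that SPICE is
efficient.
\end{remm}

\begin{remm}
With the customary choice $\lambda\asymp\sqrt{\sigma N\log N}$,
Theorem~\ref{thm:lasso} gives errors of the order $r\sqrt{\sigma\log N/N}$ found in
\cite[Theorem~2]{TBR15}. It also shows that the logarithm disappears for every
$\lambda\le\sqrt{\sigma N}$. In return for the logarithm, the tuned estimator of
\cite{LT20} has exactly one component per line, and a bound on the worst line. Our
bound is on the average over the lines, a distinction that matters when $r$ grows.
\end{remm}

\begin{remm}
A factor $\log(N/r)$ is unavoidable when denoising signals whose lines may be
arbitrarily weak \cite[Theorem~3]{TBR15}. It is the price of finding the lines.
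Here that price appears in the amplitude condition of Theorem~\ref{thm:order}, which
we do not claim to be sharp. It does not affect the accuracy with which the lines
are then measured.
\end{remm}

\begin{remm}
Optimality of $\hat\mu$ entered Theorems~\ref{thm:rate} and \ref{thm:order} only
through \eqref{eq:bregman}. Both therefore apply to every solution of the noiseless
program of \cite{CF14}. They also apply to any interpolant of norm at most
$V(\bm y)+\eta'$, such as one obtained by stopping the SPICE iterations early, with
$\eta+\eta'$ in place of $\eta$.
\end{remm}

\section{Example}\label{sec:example}

Fix a signal with $r$ distinct frequencies, let the noise be white and circular
Gaussian with variance $\sigma>0$, and let $N\to\infty$. Take $K\ge N^{5/4}$ or
$K=\infty$. Then (A1) and (A3) eventually hold, $N^\beta$ is bounded, and
$\eta=O(N^{-1/2})$. Use the threshold
\begin{equation*}
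\gamma=N^{-3/4}\|\bm y\|_2 ,
\end{equation*}
which involves neither $r$ nor $\sigma$. It is of order $N^{-1/4}$ except with
exponentially small probability. By Theorem~\ref{thm:order}, the procedure returns
one window per line with probability $1-O(N^{-3})$. On the remaining event define
the $r$ estimates arbitrarily; a frequency error never exceeds $\pi$.
Theorem~\ref{thm:rate} then gives
\begin{equation*}
E\{|\hat\omega_k-\omega_k|^2\}=O(N^{-3}),\qquad\hat s_k-s_k=O_P(N^{-1/2}).
\end{equation*}
For $K\asymp N^{5/4}$, the frequency error is thus of smaller order than the grid
spacing. The last term of \eqref{eq:err} shows that each cluster has root mean
square width $O_P(N^{-5/4})$, which limits the splitting observed in \cite{YX15}.

Yet almost all of the fitted mass is noise. If $\mu$ interpolates $\eps$, then
\begin{equation*}
\|\mu\|\ge\|F_b*\mu\|_1
=\Big\|\sum_{|t|<b}(1-|t|/b)\,\epsilon_te^{-j\omega t}\Big\|_1 ,
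\end{equation*}
and the right side has mean at least $c\sqrt{\sigma N}$. Also
$V(\bm x)\le2\|\bm x\|_2$ by \eqref{eq:grid1}. Gaussian concentration now shows that
$\|\hat\mu\|\asymp\sqrt{\sigma N}$ with probability tending to one. The true lines
therefore carry a fraction of order $N^{-1/2}$ of the total SPICE power. By
\eqref{eq:bp}, the powers in $J_k$ sum in the limit to
$|s_k|(\|\bm s\|_2^2+\sigma)^{1/2}$, which differs from $|s_k|^2$. The raw powers are
thus inconsistent, while the estimates \eqref{eq:readout} computed from them have
the optimal rate.

\section{Conclusion}\label{sec:conclusion}

For uniform sampling, equal-variance SPICE interpolates the noise, but it does so
without concentrating it, and each line is disturbed on average only by the
equivalent of a bounded number of noise bins. This yields the Cramér--Rao rates and
consistent order selection without tuning. It answers, for this version of SPICE,
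the question about asymptotic behavior raised in \cite{RKH13}.

Two cases considered in \cite{RKH13} remain open. The operator \eqref{eq:L} does not
preserve gaps in the sampling set, so irregular sampling is not covered. It also
does not preserve bounds on individual coefficients, which appear in the dual of
SPICE with different variances (the LAD-Lasso). Another open problem is to find the
limiting distribution of the centroids, and with it the exact efficiency of SPICE.

\appendices

\section{Proof of \eqref{eq:grid1}, \eqref{eq:grid2} and \eqref{eq:kernel}}
\label{app:kernel}

Assume $\alpha\le1$, and let $q\in\cB$. For $K=\infty$, \eqref{eq:grid1} is trivial.
Otherwise, rotate the phase of $q$ so that it equals $M:=\|q\|_\infty$ at some
point. The derivative of $\Real q$ vanishes there, and there is a grid point within
distance $\pi/K$. Since $\|q''\|_\infty\le b^2M$, we get $1\ge M(1-\alpha^2/8)$.
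This gives the first bound in \eqref{eq:grid1}.

The piecewise linear interpolant of $q$ on $\GG$ has modulus at most one. At
$\omega+\nu$ it differs from $q$ by at most
$\frac12\|q''\|_\infty(2\pi/K)\dist(\omega+\nu,\GG)\le\alpha b|\nu|$, which gives
the second bound. If $|q(\omega)|=1$, the function
$\nu\mapsto\Real\,q(\omega+\nu)\bar q(\omega)$ equals $1$ at zero, is at most
$1+\alpha b|\nu|$, and has second derivative bounded by $2b^2$. This proves
\eqref{eq:grid2}, for finite or infinite $K$.

For $0\le\beta\le1/2$ define
\begin{equation*}
\Lambda:=F_d+\beta\sum_i(d/i)^\beta F_i ,
\end{equation*}
where $i$ runs over the powers of two in $[1,d]$. We use the standard bounds
\cite{Zyg}
\begin{equation*}
F_i(\nu)+|\tilde F_i(\nu)|\le C\min(i,1/|\nu|),\qquad
F_i(\nu)\ge ci\ \text{ for }|\nu|\le\pi/i ,
\end{equation*}
together with $\beta\sum_{l\ge0}2^{-l\beta}\le C$ for $\beta>0$. The weights in
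$\Lambda$ sum to at most $Cd^\beta$, which gives the second and fourth bounds in
\eqref{eq:kernel}. Comparing coefficients shows that $\tilde F_i'=i(F_i-F_i*F_i)$.
Hence
\begin{equation*}
\|\tilde\Lambda'\|_1\le2d+2\beta d\sum_i(i/d)^{1-\beta}\le Cd .
\end{equation*}

Finally, fix $|\nu|\le\pi$ and let $i_0$ be the largest power of two not exceeding
$\min(d,\pi/|\nu|)$. The term $i=i_0$ gives
$\Lambda(\nu)\ge c\beta(d/i_0)^\beta i_0$. On the other hand,
$|\tilde F_i(\nu)|\le C\min(i,i_0)$ for all $i\le d$. Summing separately over
$i<i_0$ and $i\ge i_0$ gives $|\tilde\Lambda(\nu)|\le C(d/i_0)^\beta i_0$. So there
is an absolute constant $C_1\ge1$ with $\beta|\tilde\Lambda|\le C_1\Lambda/4$. The
choice $\beta=C_1\alpha$ yields the first bound in \eqref{eq:kernel}. Taking
$C_0:=2\pi C_1$ in (A3) ensures that $\alpha\le\beta\le1/2$.

\section{Proof of \eqref{eq:hermite} and Lemma~\ref{lem:surgery}}\label{app:surgery}

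\subsection{Interpolation}

We use the following result of Cand\`es and Fernandez-Granda
\cite[Lemmas~2.4 and~2.5]{CF13}, which builds on \cite{CF14}. Let $n_0\ge128$ be
even, let the points of $\Omega$ be at least $4\pi/n_0$ apart, and prescribe a
unimodular value at each of them. Then there is a trigonometric polynomial $P$ of
degree at most $n_0$ that takes these values, has $P'=0$ on $\Omega$, and satisfies
$|P|\le1-c\min(1,n_0^2\dist(\cdot,\Omega)^2)$. By (A1) this applies with $n_0$ the
smallest even integer that is at least $4N/9$. Thus
\begin{equation}\label{eq:P}
|P|\le1-c_0\min(1,\Delta^2).
\end{equation}

Let $P_k$ be the average of two such polynomials, both equal to $1$ at $\omega_k$
and with opposite values at the other lines. Then $|P_k|\le1$, $P_k(\omega_k)=1$,
$P_k(\omega_l)=0$ for $l\neq k$, and $P_k'=0$ on $\Omega$. Let
$n:=\lfloor N/100\rfloor$ and $\Psi:=(F_n/n)^2$. We have $\Psi(0)=1$, $\Psi'(0)=0$,
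$\Psi(\nu)\le C(1+N|\nu|)^{-4}$ and $\|\Psi\|_1\ge c/N$. The polynomial
\begin{equation*}
H(\omega):=\sum_kP_k(\omega)\,\Psi(\omega-\omega_k)
\Big[\xi_k+\frac Nn\,\xi_k'\sin n(\omega-\omega_k)\Big]
\end{equation*}
has degree at most $n_0+3n\le b-1$, and has the values and derivatives required in
\eqref{eq:hermite}. By separation, $|H|\le C(1+\Delta)^{-3}$. Bernstein's inequality
bounds $H''$, which completes the proof of \eqref{eq:hermite}.

From now on $P$ takes the values $z_k$. We will choose $\theta$ to be a small
absolute constant; until it is fixed, $c$ and $C$ do not depend on it. If
$d=\lfloor\theta^2b/2\rfloor$ is zero, then $N$ is bounded by an absolute constant,
and the lemma holds with $Q=P$ and $\kappa_i=9$. So assume $d\ge1$, and put
$L:=N/d\ge4/\theta^2$.

\subsection{Damping $q$ near $\Omega_+$}

We integrate the operator \eqref{eq:L} over a unit time interval. Its drift moves
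the frequencies, so we let the damped regions move with it. For
$\bm\nu\in\TT^{r_+}$ define
\begin{equation*}
g_{\bm\nu}(\omega):=\frac1{1+d^2\min_l|\omega-\nu_l|^2},\qquad
\Gamma_{\bm\nu}:=h\,\Lambda*g_{\bm\nu},\qquad h:=C_3\log(1/\theta).
\end{equation*}
On $[-1/d,1/d]$ we have $\Lambda\ge F_d\ge cd$, and a shift by at most $1/d$ changes
$g_{\bm\nu}$ by a factor of at most $3$. Hence $\Gamma_{\bm\nu}\ge ch\,g_{\bm\nu}$.

Let $\bm\nu(\tau)$, $0\le\tau\le1$, solve
$d\nu_l/d\tau=\tilde\Gamma_{\bm\nu}(\nu_l)/b$, starting from the points of
$\Omega_+$. The right side is Lipschitz in $\bm\nu$, so the solution exists and is
unique. Write $g_\tau$ and $\Gamma_\tau$ for the corresponding functions, and let
$Z_\tau$ be the flow
\begin{equation*}
\partial_\tau Z_\tau(\omega)=\tilde\Gamma_\tau(Z_\tau(\omega))/b,\qquad
Z_0(\omega)=\omega .
\end{equation*}
By uniqueness, $Z_\tau$ maps the points of $\Omega_+$ to those of $\bm\nu(\tau)$.
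By \eqref{eq:kernel}, $|\tilde\Gamma_\tau'|/b\le Chd/b\le Ch\theta^2$, which is at
most $\log2$ for small $\theta$. Thus $Z_\tau$ is a diffeomorphism of $\TT$ with
$1/2\le Z_\tau'\le2$, and $g_\tau(Z_\tau(\omega))\ge g_0(\omega)/4$. Define
\begin{equation*}
G(\omega):=\int_0^1\Gamma_\tau(Z_\tau(\omega))\,d\tau,\qquad
\ell(\omega):=\int_0^1|\tilde\Gamma_\tau(Z_\tau(\omega))|\,d\tau .
\end{equation*}
If the absolute constant $C_3$ is large enough, then
\begin{equation}\label{eq:G}
G\ge\frac{2\log(1/\theta)}{1+\Delta_+^2/L^2},\qquad
b\,|Z_1(\omega)-\omega|\le\ell(\omega),\qquad\alpha\ell\le G/4 ,
\end{equation}
the last inequality coming from \eqref{eq:kernel}. None of these objects depends
on $q$.

Given $q\in\cB$, solve the linear equation
$\partial_\tau q_\tau=-\cL_{\Gamma_\tau}q_\tau$ backward from $q_1=q$. By
Section~\ref{sub:operator}, the solution stays in $\cP$. Along the flow the drift
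cancels:
\begin{equation*}
\frac d{d\tau}\,q_\tau(Z_\tau(\omega))
=\big[\Gamma_\tau\,(q_\tau-W*q_\tau)\big](Z_\tau(\omega)).
\end{equation*}
Integrating from $\tau$ to $1$ expresses $q_\tau(Z_\tau(\omega))$ as a convex
combination of $q(Z_1(\omega))$ and of values of $W*q_{\tau'}$ with
$\tau\le\tau'\le1$. Consequently $M:=\max_\tau\|q_\tau\|_\infty$ satisfies
$M\le\max(2,\theta M)$, so $M\le2$. For $\tau=0$ the weight of $q(Z_1(\omega))$ is
$e^{-G(\omega)}$, and therefore
\begin{equation}\label{eq:q0}
|q_0-e^{-G}\,q\circ Z_1|\le2\theta\,(1-e^{-G}).
\end{equation}

On $\GG$ we have $|q\circ Z_1|\le1+G/4$, by \eqref{eq:grid1} and \eqref{eq:G}. Using
$Ge^{-G}\le1-e^{-G}$, $\theta\le1/8$ and the lower bound on $G$, we deduce that
\begin{equation}\label{eq:hole}
|q_0|\le1-\tfrac12(1-e^{-G})\ \text{ on }\GG,\qquad
|q_0|\le4\theta\ \text{ on }\{\Delta_+\le L\}.
\end{equation}

\subsection{Inserting the certificate}

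Let $\chi$ be the convolution of $\Psi/\|\Psi\|_1$ with the indicator of
$\{\Delta\le L/2\}$. Then $0\le\chi\le1$ and $\chi P\in\cP$. The decay of $\Psi$
gives
\begin{equation*}
1-\chi\le C\theta\ \text{ on }\{\Delta\le L/4\},\qquad
\chi\le C\Delta^{-3}\ \text{ on }\{\Delta\ge L\}.
\end{equation*}
The polynomial $T:=q_0-(1-\chi)P$ is therefore bounded by $3$ everywhere, and by
$C\theta$ on $\{\Delta\le L/4\}$. It is reproduced by convolution with
$2F_{2b}-F_b$, whose $i$-th derivative is bounded by $CN^{i+1}(1+N|\nu|)^{-2}$ for
$i\le2$. It follows that
\begin{equation*}
|T^{(i)}|\le CN^i(\theta+1/L)\le C\theta N^i\quad
\text{on }\{\Delta\le1\},\qquad i=0,1,2 .
\end{equation*}
By \eqref{eq:hermite}, there is an $H\in\cP$ with $H=T$ and $H'=T'$ on $\Omega$,
such that $|H|\le C\theta/(1+\Delta^2)$ and $\|H''\|_\infty\le C\theta N^2$. Set
\begin{equation*}
Q:=q_0+\chi P-H=P+T-H .
\end{equation*}
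Then $Q(\omega_k)=z_k$ and $Q'(\omega_k)=0$. We bound $|Q|$ on $\GG$ in three
regions.
\begin{enumerate}
\item Where $\Delta\le1$, Taylor's formula gives $|T-H|\le C\theta\Delta^2$. By
\eqref{eq:P}, $|Q|\le1-(c_0-C\theta)\Delta^2$.
\item Where $\Delta>1$ and $\Delta_+\le L$, \eqref{eq:P} and \eqref{eq:hole} give
$|Q|\le1-c_0+C\theta$.
\item Where $\Delta_+>L$, \eqref{eq:G} gives $G\ge L^2/\Delta_+^2$, so
$|q_0|\le1-L^2/(4\Delta_+^2)$ by \eqref{eq:hole}. As $\Delta\ge\Delta_+$, we also
have $|\chi P-H|\le C/\Delta_+^2$. Thus $|Q|\le1-(L^2/4-C)/\Delta_+^2$.
\end{enumerate}
Since $L\ge4/\theta^2$, part (a) holds once $\theta$ is small enough. We now fix
such a $\theta$, so that $h$ and $L$ are bounded by absolute constants.

\subsection{Cost of the modification}

We now have $|\chi P-H|\le C/(1+\Delta^2)$ everywhere. By \eqref{eq:q0},
\begin{equation*}
|Q-q\circ Z_1|\le3G+\frac C{1+\Delta^2}.
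\end{equation*}
At points of $\GG$ where $|q|=1$, \eqref{eq:grid2} and \eqref{eq:G} give
$1-\Real(\bar q\cdot q\circ Z_1)\le G/4+\ell^2$. At all points,
$|q\circ Z_1-q|\le2\ell$ and $|Q-q|\le4$. Hence (b) and (c) hold with
\begin{equation*}
\kappa_i:=C\sup_{I_i}\Big(G+\ell^2+\frac1{1+\Delta^2}\Big).
\end{equation*}

It remains to sum these numbers. The last term contributes at most $Cr$. For each
$\tau$, the arcs $Z_\tau(I_i)$ partition $\TT$ and have length at least $\pi/N$. On
an arc, the supremum of a function is at most its mean plus its variation. With
Bernstein's inequality this gives, for any trigonometric polynomial $S$ of degree at
most $N$,
\begin{equation*}
\sum_i\sup_{Z_\tau(I_i)}|S|^\rho\le CN\|S\|_\rho^\rho,\qquad\rho=1,2 .
\end{equation*}
We apply this to $\Gamma_\tau$ with $\rho=1$, and to $\tilde\Gamma_\tau$ with
$\rho=2$. Since $\|g_\tau\|_2^2\le\|g_\tau\|_1\le Cr_+/N$ and
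$\|\tilde\Gamma_\tau\|_2\le\|\Gamma_\tau\|_2$, Young's inequality and
\eqref{eq:kernel} yield
\begin{equation*}
\sum_i\sup_{I_i}(G+\ell^2)
\le CN\int_0^1\big(\|\Gamma_\tau\|_1+\|\tilde\Gamma_\tau\|_2^2\big)\,d\tau
\le Cr_+N^{2\beta}.
\end{equation*}
Lemma~\ref{lem:surgery} is proved.

\begin{remm}
The absence of a logarithm comes from the square in $\ell^2$. Without a grid, the
displacement $\ell$ decays only like the inverse of the distance to a line, which is
not summable. However, the fitted noise sits at maxima of $|q|$, where a
displacement has only a second-order cost. Pairing a damping rate with its conjugate
function is a classical idea. It appears in Loewner's equation \cite{Dur83} and in
cutoffs by outer functions, as used for instance by Bourgain \cite{Bou84}. The
operator \eqref{eq:L} applies it at both ends of the exponent range at once.
\end{remm}

\end{document}
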